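\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\ZZ{{\mathbb Z}}
\def\RR{{\mathbb R}}
\def\1{{\mathbf 1}}
\def\ee{{\mathbf e}}
\def\ii{{\mathrm i}}
\def\on{\text{ on }}
\def\step{\operatorname{step}}

\begin{document}

\title[Limits of local approximations for scan statistics]{Limits of local approximations for two-dimensional discrete scan statistics in block-factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurately the distribution of the two-dimensional discrete scan statistic of a block-factor field can be recovered from the law of the exceedances in a box of $k\times k$ blocks, when each block has exceedance probability at most $p$. The approximation of Am\u arioarei and Preda uses $k=2$. We measure the error per block in the logarithm of the distribution function, in the worst case over all block-factor models. For a fixed scanning window, small $p$ and $k\ge p^{-2}$, we prove that the smallest possible error lies between $(a_1p/\log^3(1/p))^k$ and $(Cp)^k$, where $a_1$ and $C$ are positive constants. If only $1$-dependence is assumed, the base $p$ is replaced by $\sqrt p$.
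\end{abstract}

\maketitle

\section{Introduction}

Let $(X_u)_{u\in\ZZ^2}$ be a real random field, observed on $[N_1]\times[N_2]$, where $[N]=\{1,\dots,N\}$. Fix a scanning window with sides $m_1,m_2\ge2$. The window sums and the \emph{two-dimensional discrete scan statistic} are
\begin{equation}
Y_u=\sum_{0\le v_1<m_1}\ \sum_{0\le v_2<m_2}X_{u+v},\qquad
S=\max_{\substack{1\le u_1\le N_1-m_1+1\\ 1\le u_2\le N_2-m_2+1}}Y_u .
\end{equation}
A large value of $S$ is evidence of clustering, and calibrating the resulting test requires $\PP(S\le n)$; see \citet{GNW}.

This probability is commonly extrapolated from small regions, as in the product-type formulas of \citet{CG}. A version with error bounds goes back to \citet{Haiman}. In the form given by \citet[Theorems 2.5 and 2.6]{A12}, it approximates the distribution of the maximum of $L$ stationary $1$-dependent variables with exceedance probability $p$. The error is $O(Lp^2)$ if two consecutive variables are used, and $O(Lp^3)$ if four are used. The method was extended to higher dimensions by \citet{HP}, \citet{AP13} and \citet{A14}. \citet{AP14} applied it to planar block-factor fields. They divide the window positions into $L_1\times L_2$ blocks and use four probabilities from a box of $2\times2$ blocks. Their theoretical error is $O(L_1^2L_2p^2)$, where $p$ bounds the exceedance probability of one block. Related local formulas for finitely dependent fields appear in \citet{JR} and \citet{SK}.

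One can try to gain accuracy by using a box of $k\times k$ blocks. The cluster expansion behind the finite lattice method of \citet{dNE} then gives an error $(C\sqrt p)^{k+1}$ per block for small $p$ (see Section~\ref{ex2}). We know of no better general bound in the literature, and of no lower bound. Like the argument of Am\u arioarei and Preda, this one uses only stationarity and $1$-dependence. Block factors form a strictly smaller class \citep{AGKV}, so they might allow much more.

In this paper we determine how much more, up to a logarithmic factor in the base. Let $E_k(p)$ be the smallest worst-case error per block in $\log\PP(S\le n)$, over all approximations based on the law of the exceedances in a $k\times k$ box. The worst case is taken over block-factor models of all sizes. For small $p$ and $k\ge p^{-2}$ we prove that
\[
\Big(\frac{a_1\,p}{\log^3(1/p)}\Big)^k\le E_k(p)\le (Cp)^k .
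\]
Thus the block-factor structure doubles the exponent of $p$, and no method can go further. An exponential lower bound also holds for each fixed block-factor size with both sides at least $2$, and each $p\le0.1$. These results concern rates. The constants are not optimized, and the upper bound shows that the local law determines the answer to the stated accuracy without giving a closed formula.

For the lower bound we need a dependence that cannot be seen in a box of side $k$. A chain of variables that counts up to $k$ has this property, but its weight carries a factor of about $k^{-k}$. We let the geometry of the plane do the counting: a spiral of triangles forces a large length at only exponential cost, and a thin wedge then multiplies this length. The idea of measuring lengths by signals that meet is borrowed from cellular automata and tile assembly \citep{MT,RW}.

The wedge has two long sides, each costing about $\sqrt p$ per step. The upper bound shows that two are necessary. Where a cluster of exceedances consists of a single strand, its probability factors through Hilbert--Schmidt operators and can be extrapolated. The proof combines the operator description of block factors \citep{dV}, a renewal decomposition of Ornstein--Zernike type \citep{CC}, and the tensor construction for Hadamard products of series \citep{Sch}.

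Section~\ref{model} describes the model and the class of approximations. Section~\ref{bounds} states and proves the bounds. Section~\ref{examples} gives three examples, including the comparison with $1$-dependent fields.

\section{Block-factor model and local approximations}\label{model}

Let $(\tilde X_v)_{v\in\ZZ^2}$ be i.i.d.\ real random variables, let $c_1,c_2\ge1$, and let $T$ be a measurable real function. Up to indexing, the field considered by \citet{AP14} is
\begin{equation}\label{X}
X_u=T\big(\tilde X_{u+v}:\ 0\le v_1<c_1,\ 0\le v_2<c_2\big).
\end{equation}
By a \emph{model} we mean a choice of $c_1$, $c_2$, $T$, the law of $\tilde X_v$ and the threshold $n$. For $s=1,2$ put
\[
b_s=m_s+c_s-2,\qquad N_s=L_sb_s+m_s-1 .
\]
The \emph{block} with index $z\in\ZZ^2$ consists of the sites $u$ with $(z_s-1)b_s<u_s\le z_sb_s$ for $s=1,2$. Let $I_z$ be the indicator that $Y_u>n$ for some $u$ in this block. Then
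\begin{equation}\label{SI}
\PP(S\le n)=\PP\big(I=0\on[L_1]\times[L_2]\big).
\end{equation}
If $\xi_z$ is the array of the variables $\tilde X_v$ in block $z$, then the $\xi_z$ are i.i.d.\ and
\begin{equation}\label{factor}
I_z=\varphi\big(\xi_z,\xi_{z+(1,0)},\xi_{z+(0,1)},\xi_{z+(1,1)}\big)
\end{equation}
for a measurable $\varphi$. We call any $\{0,1\}$-valued field of the form \eqref{factor}, with i.i.d.\ random vectors $\xi_z$, a \emph{$2\times2$ factor}. Such a field is stationary and \emph{$1$-dependent}: its restrictions to two sets at distance at least $2$ are independent. Distances are in the maximum norm, and the sides of a rectangle are counted in sites.

Let $\mathcal B(p)$ be the class of models with $\PP(I_z=1)\le p$. Let $\nu_k$ denote the law of $I$ on $[k]^2$. An \emph{approximation of order $k$} is any positive function
\[
H=H(\nu_k,L_1,L_2,c_1,c_2,n).
\]
The quantities used by Am\u arioarei and Preda are $Q_{ij}=\PP(I=0\on[i-1]\times[j-1])$ for $i,j\in\{2,3\}$. They are functions of $\nu_2$.

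Put $p_0=2^{-68}$. For $p\le p_0$ the probability \eqref{SI} is positive, by Lemma~\ref{compare} below, and we define
\begin{equation}\label{Ek}
E_k(p)=\inf_H\ \sup_{\mathcal B(p)}\ \sup_{L_1,L_2\ge1}\frac{|\log\PP(S\le n)-\log H|}{L_1L_2}.
\end{equation}
This is a measure of relative error, so it remains meaningful on large regions, where $\PP(S\le n)$ is small.

The letters $a$ and $C$ denote positive absolute constants, small and large respectively, which may change from line to line.

\section{Bounds for the optimal error}\label{bounds}

\begin{theorem}\label{main}
There are $p_1,a_1>0$, depending only on $m_1$ and $m_2$, such that for $0<p\le p_1$ and $k\ge p^{-2}$,
\[
\Big(\frac{a_1\,p}{\log^3(1/p)}\Big)^k\le E_k(p)\le (Cp)^k .
\]
\end{theorem}

We deduce this from the next two results. Primes refer to the second of two models.

\begin{theorem}\label{lower}
Let $c_1,c_2\ge2$, $0<p\le0.1$ and $k\ge2\log(4b_1b_2/p)$. Put
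\[
\kappa=\max_{s=1,2}\frac{b_s}{c_s-1},\qquad \ell=\lceil\kappa(k+1)\rceil .
\]
There are two models in $\mathcal B(p)$, with these $c_1,c_2$, with $\{0,1\}$-valued fields $X,X'$ and with $n=0$, that have the following properties.
\begin{enumerate}
\item[(i)] The fields $X$ and $X'$ have the same law on every strip of $(k+1)b_1$ columns and on every strip of $(k+1)b_2$ rows. In particular $\nu_k=\nu_k'$.
\item[(ii)] For all $L_1,L_2\ge4\ell$,
\[
\log\frac{\PP(S\le0)}{\PP(S'\le0)}\ge L_1L_2\Big(\frac{a\,p}{b_1b_2\log(4b_1b_2/p)}\Big)^{\ell}.
\]
\end{enumerate}
\end{theorem}

By (i), the obstruction remains even for a method that knows the exact law of the whole field on infinite strips in both directions.

\begin{theorem}\label{upper}
Let $0<p\le p_0$, $k\ge1$ and $\rho=\max\{p,\ p^{1/2}k^{-1/4}\}$. If two models in $\mathcal B(p)$ have $\nu_k=\nu_k'$, then for all $L_1,L_2\ge1$,
\[
\big|\log\PP(S\le n)-\log\PP(S'\le n')\big|\le L_1L_2\,(C\rho)^{k+1}.
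\]
\end{theorem}

\subsection{Fields generated by signals}

A \emph{system} consists of finitely many \emph{signals} and finitely many \emph{rules}. Each signal $\mathsf x$ has a nonzero step, $\step(\mathsf x)\in\{-1,0,1\}^2$. Each rule has a set of input signals, a set of output signals and a positive weight. We write a rule as ``inputs $\to$ outputs'', and we require the weights of the rules to sum to at most $1/2$.

A set of rules is \emph{admissible} if their input sets are pairwise disjoint and their output sets are pairwise disjoint. A \emph{configuration} $\omega$ assigns an admissible set $\omega_u$ to each site $u$, in such a way that the support $\{u:\omega_u\ne\emptyset\}$ is finite. Its weight is the product of the weights of all occurrences of rules in it. It is \emph{closed} if, for all $u$ and $\mathsf x$,
\[
\mathsf x\text{ is an output at }u\iff \mathsf x\text{ is an input at }u+\step(\mathsf x).
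\]
For a finite set $A$, let $Z(A)$ be the total weight of the closed configurations supported in $A$. The empty configuration contributes $1$.

\begin{lemma}\label{field}
For every system there is a $2\times2$ factor $B$ such that, for all finite $A$,
\begin{equation}\label{BZ}
\PP(B=0\on A)=2^{-|A|}Z(A).
\end{equation}
\end{lemma}

\begin{proof}
Take independent fair signs $\sigma(u,\mathsf x)\in\{-1,1\}$. For an admissible set $\mathcal R$, let $\theta(\mathcal R)$ be the product of its weights. Define
\[
\Gamma_u=\sum_{\mathcal R\text{ admissible}}\theta(\mathcal R)
\prod_{\mathsf x\text{ output of }\mathcal R}\sigma(u,\mathsf x)
\prod_{\mathsf x\text{ input of }\mathcal R}\sigma(u-\step(\mathsf x),\mathsf x).
\]
The empty set contributes $1$, so $|\Gamma_u-1|\le e^{1/2}-1<1$. Put $B_u=\1\{U_u>\Gamma_u/2\}$, where the $U_u$ are further independent variables, uniform on $[0,1]$.

Store $U_u$ at $u$, and store $\sigma(u,\mathsf x)$ at the coordinatewise maximum of $u$ and $u+\step(\mathsf x)$. The vectors stored at the different sites are i.i.d., and $B_u$ reads only those in $u+\{0,1\}^2$. So $B$ is a $2\times2$ factor.

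We have $\PP(B=0\on A)=2^{-|A|}\,\EE\prod_{u\in A}\Gamma_u$. Expanding the product gives one term for each configuration supported in $A$. By admissibility, the sign $\sigma(u,\mathsf x)$ occurs in this term at most twice: once if $\mathsf x$ is an output at $u$, and once if it is an input at $u+\step(\mathsf x)$. The expectation of the term is therefore the weight of the configuration if it is closed, and zero otherwise.
\end{proof}

Write $\ee=(1,1)$ and $\gamma^+=\gamma\cup(\gamma+\ee)$. The next lemma is the main construction.

\begin{lemma}\label{rigid}
Let $h=2\cdot16^t$ with an integer $t\ge0$, and let $d\ge2$ be an integer. There is a system with the following properties.
\begin{enumerate}
\item[(i)] The support of every nonempty closed configuration contains two sites that differ by $j\ee$ with $j\ge hd$.
\item[(ii)] Some nonempty closed configuration has weight $W\ge(a/d)^{hd}$ and a support $\gamma$ that lies in a square of side $2hd-1$ and satisfies $|\gamma^+|\le2hd+17h$.
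\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\ZZ^2$ with the Gaussian integers, so that $\ee=1+\ii$. Put $J=8t+2$. Then $(1+\ii)^J=\ii h$. Write $(1+\ii)^j=2^{\lfloor j/2\rfloor}\epsilon_j$; each $\epsilon_j$ is one of the eight allowed steps. The signals are
\[
\begin{array}{lll}
\text{rays} & \mathsf r_0,\dots,\mathsf r_J, & \step(\mathsf r_j)=\epsilon_j,\\
\text{chords} & \mathsf s_0,\dots,\mathsf s_{J-1}, & \step(\mathsf s_j)=\ii\epsilon_j,\\
\text{a fast signal} & \mathsf f, & \step(\mathsf f)=1+\ii,\\
\text{slow signals} & \mathsf g_1,\dots,\mathsf g_d, & \step(\mathsf g_1)=1,\quad \step(\mathsf g_l)=1+\ii\ \ (l\ge2).
\end{array}
\]
There are two kinds of rules. The \emph{junctions} are
\begin{align*}
\mathsf O&:\ \emptyset\to\{\mathsf r_0,\dots,\mathsf r_J,\mathsf f\},
&\mathsf F&:\ \{\mathsf f,\mathsf g_d\}\to\emptyset,\\
\mathsf P_0&:\ \{\mathsf r_0\}\to\{\mathsf s_0\},
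&\mathsf P_J&:\ \{\mathsf r_J,\mathsf s_{J-1}\}\to\{\mathsf g_1\},\\
\mathsf P_j&:\ \{\mathsf r_j,\mathsf s_{j-1}\}\to\{\mathsf s_j\}\quad(0<j<J).
\end{align*}
The \emph{transports} are
\[
\mathsf r_j\to\mathsf r_j\ \ (1\le j\le J),\qquad
\mathsf s_j\to\mathsf s_j\ \ (0\le j<J),\qquad
\mathsf f\to\mathsf f,\qquad
\mathsf g_l\to\mathsf g_{l+1}\ \ (l \bmod d).
\]
The ray $\mathsf r_0$ has no transport, so it travels exactly one step.

The rule $\mathsf P_j$ and the transports of $\mathsf r_j$ and $\mathsf s_j$, where they exist, are the rules of \emph{level $j$}. Give each of them weight $2^{j-J-5}$. Give weight $1/32$ to each of $\mathsf O$ and $\mathsf F$, weight $1/8$ to $\mathsf f\to\mathsf f$, and weight $1/(8d)$ to each slow transport. The total is at most $6/32+2/32+1/8+1/8=1/2$.

\emph{Proof of (i).} In a closed configuration, each output is matched with exactly one input, and conversely. Follow a signal forwards or backwards through transports. It moves strictly monotonically in some direction, and the support is finite, so it reaches a junction at both ends. Call such a path a \emph{wire}.

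The wires of type $\mathsf r_j$ give a bijection between the occurrences of $\mathsf O$ and those of $\mathsf P_j$. In the same way, the wires of type $\mathsf s_j$ match $\mathsf P_j$ with $\mathsf P_{j+1}$, the fast wires match $\mathsf O$ with $\mathsf F$, and the slow wires match $\mathsf P_J$ with $\mathsf F$. Hence, in a nonempty closed configuration, all junctions occur the same positive number of times.

This number may exceed one, so we work with mean positions. Let $\bar P_j$ and $\bar F$ be the mean positions of the occurrences of $\mathsf P_j$ and $\mathsf F$, measured from the mean position of the occurrences of $\mathsf O$. Averaging the displacements of the wires of each type gives
\[
\bar P_0=1,\qquad \bar P_{j+1}\in\RR\,(1+\ii)^{j+1},\qquad \bar P_{j+1}-\bar P_j\in\RR\,\ii(1+\ii)^j .
\]
The last two directions are not parallel, so induction gives $\bar P_j=(1+\ii)^j$. In particular $\bar P_J=\ii h$.

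A slow wire consists of complete periods, each with displacement $d+(d-1)\ii$. Hence
\[
\bar F\in\RR\,(1+\ii),\qquad \bar F-\ii h\in\RR\,\big(d+(d-1)\ii\big).
\]
The only solution is $\bar F=hd(1+\ii)$. The fast wires therefore have mean length $hd$, and one of them has at least $hd$ steps.

\emph{Proof of (ii).} Place $\mathsf O$ at $0$, $\mathsf P_j$ at $(1+\ii)^j$ and $\mathsf F$ at $hd(1+\ii)$, and join them by one wire of each type. No wire visits a site twice, and different wires use different signals. So the set of rules at each site is admissible, even where wires overlap, and the configuration is closed. Its support lies in $[-h,hd]^2$, which has side $hd+h+1\le 2hd-1$.

The rules of level $j$ occur at most $2\cdot2^{j/2}=2h\,2^{-(J-j)/2}$ times in total. The fast and slow wires have $hd$ steps each. Therefore
\[
\log_2\frac1W\le10+3hd+hd\log_2(8d)+2h\sum_{l\ge0}(l+5)2^{-l/2},
\]
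which gives $W\ge(a/d)^{hd}$.

The rules of all the levels together occupy at most $7h$ sites, and so contribute at most $14h$ sites to $\gamma^+$. The fast wire contributes $hd+2$ sites. The slow wire has $hd+1$ sites, arranged in $h+1$ runs in direction $\ee$, so it contributes at most $hd+h+2$. The total is at most $2hd+17h$.
\end{proof}

\subsection{Computing the lower bound}

We now make the ones of the field rare. The thinning is chosen so that a single site survives with probability $q^2$, while a diagonal run costs only $q$ per site. Let $0<q<1$, let $\eta$ be an i.i.d.\ Bernoulli$(q)$ field, and let $B'$ be an i.i.d.\ Bernoulli$(1/2)$ field. Take $\eta$, $B$ and $B'$ independent, and put
\begin{equation}\label{V}
V_u=\eta_u\eta_{u+\ee}B_u,\qquad V_u'=\eta_u\eta_{u+\ee}B_u' .
\end{equation}

\begin{lemma}\label{thin}
Let $B$ be any $\{0,1\}$-valued field, and define $Z$ by \eqref{BZ}. Let $0<W\le1$, and let $\gamma$ be a nonempty set contained in a square of side $r-1$. Suppose that $Z(A)\ge(1+W)^j$ whenever $A$ contains $j\ge0$ translates of $\gamma$ at mutual distance at least $2$. Then, for every rectangle $\Lambda$ with both sides at least $r$,
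\[
\log\frac{\PP(V=0\on\Lambda)}{\PP(V'=0\on\Lambda)}\ge\frac{|\Lambda|}{8r^2}\,W\,(q/4)^{|\gamma^+|}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A=\{u\in\Lambda:\eta_u\eta_{u+\ee}=1\}$. The two probabilities are $\EE[2^{-|\mathcal A|}Z(\mathcal A)]$ and $\EE[2^{-|\mathcal A|}]$. Their ratio is $\EE^*Z(\mathcal A)$, where $\PP^*$ is the law of $\eta$ reweighted by $2^{-|\mathcal A|}$ and normalized.

Changing one coordinate of $\eta$ from $0$ to $1$ adds at most two sites to $\mathcal A$. So under $\PP^*$ each coordinate equals $1$ with conditional probability at least $q/4$, given all the others. It follows that $\PP^*(\eta=1\on D)\ge(q/4)^{|D|}$ for every finite $D$.

The rectangle $\Lambda$ contains translates $\gamma_1,\dots,\gamma_M$ of $\gamma$ at mutual distance at least $2$, with $M\ge|\Lambda|/(4r^2)$. Moreover $\gamma_j\subset\mathcal A$ exactly when $\eta=1$ on $\gamma_j^+$. Expanding the product below, we obtain
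\[
\EE^*Z(\mathcal A)\ge\EE^*\prod_{j=1}^M\big(1+W\1\{\gamma_j\subset\mathcal A\}\big)\ge\big(1+W(q/4)^{|\gamma^+|}\big)^M .
\]
Finally, $\log(1+x)\ge x/2$ for $0\le x\le1$.
\end{proof}

The hypothesis of Lemma~\ref{thin} holds for the field of Lemma~\ref{field} if $\gamma$ and $W$ are the support and weight of a nonempty closed configuration. Indeed, a union of closed configurations with disjoint supports is closed, and the weights multiply.

\begin{proposition}\label{pair}
Let $0<q\le1/e$ and $\lambda=\log(1/q)$, and let $\ell\ge4\lambda$ be an integer. There are $2\times2$ factors $V,V'$ with means at most $q^2$ that have the same law on every strip of $\ell$ columns or $\ell$ rows, and satisfy
\[
\log\frac{\PP(V=0\on\Lambda)}{\PP(V'=0\on\Lambda)}\ge|\Lambda|\,(aq^2/\lambda)^\ell
\]
for every rectangle $\Lambda$ with both sides at least $4\ell$.
\end{proposition}

\begin{proof}
Let $h$ be the largest number of the form $2\cdot16^t$, $t\ge0$, that does not exceed $\ell/(2\lambda)$, and let $d=\lceil\ell/h\rceil$. Then
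\[
2\le d\le33\lambda,\qquad \ell\le hd\le\ell+h\le2\ell,\qquad \lambda^{-h}\ge q^h\ge e^{-\ell/2}.
\]
Take $B$ from Lemmas~\ref{field} and~\ref{rigid}, and define $V,V'$ by \eqref{V}. They are $2\times2$ factors with means at most $q^2$.

By Lemma~\ref{rigid}(i), $Z(A)=1$ for every finite subset $A$ of a strip of width $\ell$. The probabilities \eqref{BZ} determine the law, so $B$ is i.i.d.\ Bernoulli$(1/2)$ on the strip. Thus $V$ and $V'$ have the same law there.

By Lemma~\ref{rigid}(ii) and the inequalities above,
\[
W\ge\Big(\frac{a}{33\lambda}\Big)^{\ell+h}\ge(a/\lambda)^\ell,\qquad
(q/4)^{|\gamma^+|}\ge(q/4)^{2\ell+19h}\ge(aq^2)^\ell .
\]
Apply Lemma~\ref{thin} with $r=2hd\le4\ell$, and absorb the factor $1/(8r^2)$ into $a^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Put $q^2=p/(4b_1b_2)$. Then $q\le1/e$ and $\ell\ge k\ge4\log(1/q)$, so Proposition~\ref{pair} applies. Write $V$ in the form \eqref{factor}, and define
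\begin{equation}\label{dilate}
X_u=\varphi\big(\xi_u,\ \xi_{u+(c_1-1,0)},\ \xi_{u+(0,c_2-1)},\ \xi_{u+(c_1-1,c_2-1)}\big).
\end{equation}
Define $X'$ from $V'$ in the same way. After encoding $\xi_u$ as a real number by a Borel injection, both fields have the form \eqref{X}. On the cosets of $(c_1-1)\ZZ\times(c_2-1)\ZZ$, the field $X$ consists of independent copies of $V$, and $X'$ of independent copies of $V'$.

Take $n=0$. Then $I_z=1$ exactly when $X$ has a one in a certain rectangle with sides $b_s+m_s-1\le2b_s$. Hence $\PP(I_z=1)\le4b_1b_2q^2=p$, and the same holds for $I'$.

A strip of $(k+1)b_1$ columns contains at most $\ell$ consecutive columns of each coset, and similarly for rows. This gives the equality of laws in (i). The variables $I_z$, $z\in[k]^2$, depend on only $kb_1+m_1-1\le(k+1)b_1$ columns of $X$, so $\nu_k=\nu_k'$.

Finally, $S\le0$ means that $X=0$ on $[N_1]\times[N_2]$. Since $N_s\ge L_s(c_s-1)$, each coset meets this region in a rectangular array with sides at least $L_1$ and $L_2$. Applying Proposition~\ref{pair} on each coset and summing gives (ii).
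\end{proof}

\subsection{Computing the upper bound}

A \emph{cluster} is a finite nonempty subset of $\ZZ^2$ that is connected when sites at distance $1$ are joined. At most $64^s$ clusters of size $s$ contain a given site, because each is the range of a walk of $2(s-1)$ steps. For two stationary $1$-dependent $\{0,1\}$-valued fields $I,I'$ with means at most $p$, write
\[
\pi(\gamma)=\PP(I=1\on\gamma),\qquad \pi'(\gamma)=\PP(I'=1\on\gamma),\qquad \delta=\pi-\pi'.
\]
One of the four cosets of $2\ZZ^2$ contains at least a quarter of $\gamma$. Hence $\pi(\gamma)$, $\pi'(\gamma)$ and $|\delta(\gamma)|$ are at most $p^{|\gamma|/4}$.

The following reduction uses the standard induction of Dobrushin and of the Lov\'asz local lemma; see \citet{SS}.

\begin{lemma}\label{compare}
Let $p\le p_0$ and let $\Lambda$ be finite. Then $\PP(I=0\on\Lambda)>0$. If $\rho\ge p$ and $|\delta(\gamma)|\le C^{|\gamma|}\rho^{k+1}$ for all clusters $\gamma$, then, with a larger constant $C$,
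\[
\big|\log\PP(I=0\on\Lambda)-\log\PP(I'=0\on\Lambda)\big|\le|\Lambda|\,(C\rho)^{k+1}.
\]
\end{lemma}

\begin{proof}
For $0\le t\le1$ put $\pi_t=t\pi+(1-t)\pi'$ and
\[
\Phi_t(D)=\sum_{A\subset D}\ \prod_{\gamma\text{ component of }A}(-1)^{|\gamma|}\pi_t(\gamma).
\]
By inclusion--exclusion and $1$-dependence, $\Phi_1(\Lambda)$ and $\Phi_0(\Lambda)$ are the two probabilities in the statement.

We claim that $\Phi_t(D)\ge\frac12\Phi_t(D\setminus\{z\})>0$ for $z\in D$, and argue by induction on $|D|$. With $\bar\gamma=\gamma+\{-1,0,1\}^2$,
\[
\Phi_t(D)=\Phi_t(D\setminus\{z\})+\sum_{z\in\gamma\subset D}(-1)^{|\gamma|}\pi_t(\gamma)\,\Phi_t(D\setminus\bar\gamma).
\]
The induction hypothesis gives $0<\Phi_t(D\setminus\bar\gamma)\le2^{9|\gamma|}\Phi_t(D\setminus\{z\})$. Since $\sum_{s\ge1}(2^{15}p^{1/4})^s\le1/3$, the claim follows.

Using the claim again, we get
\begin{align*}
\Big|\frac{d}{dt}\log\Phi_t(\Lambda)\Big|
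&\le\sum_{\gamma\subset\Lambda}|\delta(\gamma)|\frac{\Phi_t(\Lambda\setminus\bar\gamma)}{\Phi_t(\Lambda)}
\le\sum_{\gamma\subset\Lambda}2^{9|\gamma|}|\delta(\gamma)|\\
&\le|\Lambda|\Big[\sum_{s\le4k+4}(2^{15}C)^s\rho^{k+1}+\sum_{s>4k+4}(2^{15}p^{1/4})^s\Big].
\end{align*}
The last sum is at most $(2^{60}p)^{k+1}$. Integrating over $t$ completes the proof.
\end{proof}

We also need Carleman's inequalities; see \citet[Section XI.6]{DS} and \citet[Chapter 9]{Simon}. Write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The regularized determinant $\det_2(1-K)$ is an entire function of the Hilbert--Schmidt operator $K$, equal to $1$ at $K=0$. The map $K\mapsto\det_2(1-K)(1-K)^{-1}$ extends to an entire operator-valued function, and
\begin{equation}\label{carleman}
|{\det}_2(1-K)|\le e^{\|K\|_2^2/2},\qquad
\big\|{\det}_2(1-K)\,(1-K)^{-1}\big\|\le e^{(1+\|K\|_2^2)/2}.
\end{equation}

The block-factor structure enters through the next proposition.

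\begin{proposition}\label{clusters}
Let $I,I'$ be $2\times2$ factors with means at most $p$, where $0<p\le1/2$, and with the same law on $[k]^2$. Put $\rho=\max\{p,\,p^{1/2}k^{-1/4}\}$. Then $|\delta(\gamma)|\le C^{|\gamma|}\rho^{k+1}$ for every cluster $\gamma$.
\end{proposition}

\begin{proof}
In this proof, clusters are taken up to translation, and $w(\gamma)$ is the number of columns that $\gamma$ meets.

\emph{Step 1: cutting a cluster.} A column of $\gamma$ is \emph{thin} if it consists of one site or of two adjacent sites. Its \emph{type} is its number of sites. If $\gamma$ has a thin column, cut it immediately to the right of every thin column. This gives a word
\[
\alpha\,\beta_1\cdots\beta_r\,\zeta,\qquad r\ge0,
\]
made of an initial piece, middle pieces and a final piece. In an initial or middle piece, the last column is the only thin one. The final piece has no thin column and may be empty. We record each middle or final piece together with the thin column that precedes it, but we do not count that column in its size or width.

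The initial piece is connected, and so is each other piece together with its recorded column. Indeed, a path that leaves such a set through a thin column must return through the same column, whose sites are adjacent. Conversely, pieces with this connectivity property can be glued along thin columns of equal type, and the result is a cluster. So clusters with a thin column correspond bijectively to words in which successive types match.

There are two empty final pieces, one for each type. There are at most $2\cdot64^{s+2}$ pieces of each kind with size $s\ge1$. Put $x_0=2^{-21}$. Then the sum of $x_0^{\text{size}}$ over the nonempty pieces of any one kind, or over all clusters, is at most $1/2$.

\emph{Step 2: operators.} Let $\Xi_i=(\xi_{(i,j)})_{j\in\ZZ}$. For a finite nonempty set $F$ in column $i$, the indicator of $\{I=1\on F\}$ is a function of $(\Xi_i,\Xi_{i+1})$. It is the kernel of an integral operator whose squared Hilbert--Schmidt norm is $\PP(I=1\on F)$. This is at most $p$. If $F$ is not thin it is at most $p^2$, because $F$ then contains two sites at distance at least $2$.

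Suppose that a finite set $\beta$ meets exactly the columns $1,\dots,w$, and that $t$ of its columns are thin. Composing the $w$ operators gives
\begin{equation}\label{HS}
\EE\big[\PP(I=1\on\beta\mid\Xi_1,\Xi_{w+1})^2\big]\le p^{2w-t}.
\end{equation}
By Jensen's inequality, the bound persists if we condition on fewer variables. In particular $\delta(\gamma)^2\le p^{2w(\gamma)}$ when $\gamma$ has no thin column.

The \emph{port} of a thin column $F$ is the list, from bottom to top, of the two or three variables $\xi_v$ with $v\in F+\{(1,0),(1,1)\}$. The parts of a cluster on the two sides of the cut after $F$ share no variables outside this port. So, given all the ports, the events that $I=1$ on the different pieces are independent. Let $f_\alpha$, $A_\beta$ and $g_\zeta$ be their conditional probabilities. Here $f_\alpha$ and $g_\zeta$ are functions of one port. The function $A_\beta$ depends on two ports, and we regard it as an integral operator. Integrating over the ports gives $\pi(\gamma)=\langle f_\alpha,A_{\beta_1}\cdots A_{\beta_r}g_\zeta\rangle$.

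Let $\mu$ be the law of $\xi_v$. We view these vectors and operators on the real Hilbert space $L^2(\mu^{\otimes2})\oplus L^2(\mu^{\otimes3})$, extended by zero on the summands of the wrong type. Now take the direct sum with the corresponding objects for $I'$, reverse the sign of the second half of $g_\zeta$, and keep the same notation. Then
\begin{equation}\label{word}
\langle f_\alpha,A_{\beta_1}\cdots A_{\beta_r}g_\zeta\rangle=
\begin{cases}\delta(\gamma)&\text{if the word encodes the cluster }\gamma,\\ 0&\text{if some types do not match.}\end{cases}
\end{equation}
By \eqref{HS},
\begin{equation}\label{norms}
\|f_\alpha\|^2\le2p^{2w(\alpha)-1},\qquad \|A_\beta\|_2^2\le2p^{2w(\beta)-1},\qquad \|g_\zeta\|^2\le2p^{2w(\zeta)} .
\end{equation}

\emph{Step 3: a generating function.} Define
\[
G(x,y)=\sum_\gamma\delta(\gamma)^2x^{|\gamma|}y^{w(\gamma)},
\]
and let $G^0$ be the contribution of the clusters with no thin column. We square $\delta$ so that the coefficients are nonnegative. This is what will let us combine the horizontal and vertical directions. On the complexified tensor square of the Hilbert space, put
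\begin{gather*}
K=\sum_\beta x^{|\beta|}y^{w(\beta)}A_\beta\otimes A_\beta,\\
f=\sum_\alpha x^{|\alpha|}y^{w(\alpha)}f_\alpha\otimes f_\alpha,\qquad
g=\sum_\zeta x^{|\zeta|}y^{w(\zeta)}g_\zeta\otimes g_\zeta .
\end{gather*}
Let $|x|\le x_0$ and $|y|\le p^{-2}$. Then $|y|^wp^{2w-1}\le p|y|$ for $w\ge1$. Also $\|A_\beta\otimes A_\beta\|_2=\|A_\beta\|_2^2$. By \eqref{norms} and the choice of $x_0$, these three series and the series for $G^0$ converge absolutely and uniformly, and
\begin{equation}\label{Kbound}
\|K\|_2\le p|y|,\qquad \|f\|\le p|y|,\qquad \|g\|\le5,\qquad |G^0|\le1/2 .
\end{equation}
For $|y|\le1$, squaring \eqref{word} and summing over all words gives
\[
G=G^0+\langle f,(1-K)^{-1}g\rangle,
\]
where the pairing is extended bilinearly.

Put $D=\det_2(1-K)$ and $N=DG$. Both extend holomorphically to $|x|<x_0$, $|y|<p^{-2}$, and $D(0,y)=1$. Let
\[
R=\rho^{-2}=\min\{p^{-2},\ \sqrt k/p\}\ge2 .
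\]
For $|y|<R$ we have $p|y|\le\sqrt k$, so \eqref{carleman} and \eqref{Kbound} give
\[
|N|\le\tfrac12e^{k/2}+5\sqrt k\,e^{(k+1)/2}\le9e^k .
\]
For $|y|<2$ they give $|D|\le e^{1/2}\le2$. By Cauchy's estimates, the coefficients of $x^sy^w$ satisfy
\begin{equation}\label{cauchy}
|N_{s,w}|\le9e^kx_0^{-s}R^{-w},\qquad |D_{s,w}|\le2x_0^{-s}2^{-w}.
\end{equation}

\emph{Step 4: induction on the size.} Put
\[
\Delta_s=x_0^s\sum_{|\gamma|=s}\delta(\gamma)^2=x_0^s\sum_wG_{s,w}.
\]
Since $D(0,y)=1$ and $G(0,y)=0$, the identity $N=DG$ reads
\[
G_{s,w}=N_{s,w}-\sum_{t=1}^{s-1}\sum_{j=0}^{w}D_{s-t,j}\,G_{t,w-j}.
\]
Sum over $w>k$, and use \eqref{cauchy}, $R\ge2$ and the nonnegativity of the coefficients of $G$. This gives
\[
x_0^s\sum_{|\gamma|=s,\ w(\gamma)>k}\delta(\gamma)^2\le18e^k\rho^{2k+2}+4\sum_{t<s}\Delta_t .
\]

Exchanging the two coordinates leaves the hypotheses and the numbers $\Delta_t$ unchanged. So the same bound holds for the clusters that meet more than $k$ rows. Every remaining cluster fits in a translate of $[k]^2$ and has $\delta(\gamma)=0$. Therefore
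\[
\Delta_s\le36e^k\rho^{2k+2}+8\sum_{t<s}\Delta_t ,
\]
and induction gives $\Delta_s\le4\cdot9^se^k\rho^{2k+2}$. Hence $\delta(\gamma)^2\le4(9/x_0)^{|\gamma|}e^k\rho^{2k+2}$. Since $\delta(\gamma)\ne0$ requires $|\gamma|>k$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Combine \eqref{SI}, \eqref{factor}, Proposition~\ref{clusters} and Lemma~\ref{compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For each law $\nu_k$ that occurs in $\mathcal B(p)$, choose one model in $\mathcal B(p)$ that produces it, and let $H$ be the value of \eqref{SI} in that model. For $k\ge p^{-2}$ we have $\rho=p$. Theorem~\ref{upper} then gives $E_k(p)\le(Cp)^{k+1}$, which is at most $(Cp)^k$ for small $p$.

For the lower bound, put $r=\lceil\log(1/p)\rceil$ and $c_s=1+r(m_s-1)$. Then $b_s=(r+1)(m_s-1)$ and $\kappa=1+1/r$. If $p$ is small and $k\ge p^{-2}$, then Theorem~\ref{lower} applies and
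\[
\ell\le k+k/r+3\le k+4k/r .
\]
Let $\vartheta<1$ be the base of the power in Theorem~\ref{lower}(ii). For a suitable $a_1$ and small $p$,
\[
\vartheta\ge\frac{a_1p}{\log^3(1/p)}\ge p^2\ge e^{-2r}.
\]
Every approximation of order $k$ takes the same value on the two models. Hence
\[
E_k(p)\ge\tfrac12\vartheta^\ell\ge\tfrac12(e^{-8}\vartheta)^k .
\]
Decreasing $a_1$ completes the proof.
\end{proof}

\section{Examples}\label{examples}

\subsection{Example 1: a field that is i.i.d.\ on every strip of a given width}

Take $q$, $\lambda$, $\ell$ and $B$ as in Proposition~\ref{pair} and its proof, and put $X_u=\eta_uB_u$. This is a block-factor field with $c_1=c_2=2$. On every strip of $\ell$ rows or $\ell$ columns it is exactly i.i.d.\ Bernoulli$(q/2)$. The proof of Lemma~\ref{thin} applies with $\mathcal A=\{u\in\Lambda:\eta_u=1\}$ and with $\gamma$ in place of $\gamma^+$. So, for $N_1,N_2\ge4\ell$,
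\[
\PP(S\le0)\ge(1-q/2)^{N_1N_2}\exp\big\{N_1N_2\,(aq^2/\lambda)^\ell\big\}.
\]
The first factor is the value for an i.i.d.\ field. Thus an exponential barrier is present even when the local data are exactly those of the classical Bernoulli null hypothesis.

\subsection{Example 2: $1$-dependent fields}\label{ex2}

Define $E_k^{\rm dep}(p)$ as in \eqref{Ek}, but with the supremum over all stationary $1$-dependent $\{0,1\}$-valued fields $I$ of mean at most $p$. The target is the right side of \eqref{SI}, and $H$ is a function of $(\nu_k,L_1,L_2)$.

\begin{proposition}
For $0<p\le p_0$ and $k\ge1$,
\[
(a\sqrt p)^{k+2}\le E_k^{\rm dep}(p)\le(C\sqrt p)^{k+1}.
\]
\end{proposition}

\begin{proof}
A cluster that does not fit in a translate of $[k]^2$ contains at least $(k+1)/2$ sites at mutual distance at least $2$. So $|\delta(\gamma)|\le p^{(k+1)/2}$ for all clusters whenever $\nu_k=\nu_k'$. The upper bound follows from Lemma~\ref{compare} with $\rho=\sqrt p$, choosing $H$ as in the proof of Theorem~\ref{main}.

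For the lower bound we prescribe a process algebraically, in the spirit of \citet{AGKV}. Put $W=2^{-k-2}$. For finite $F\subset\ZZ$, let $\chi(F)=W^j$ if $F$ has $j\ge0$ maximal runs, all of length $k+1$, and let $\chi(F)=0$ otherwise. For signs $\sigma_1,\sigma_2,\dots$ put
\[
\Psi_t=\sum_{F\subset[t]}\chi(F)\prod_{j\in F}\sigma_j,\qquad \Psi_{-1}=1 .
\]
Then $\Psi_t=1$ for $t\le k$, and $\Psi_t=\Psi_{t-1}\pm W\Psi_{t-k-2}$ for $t>k$. By induction $\Psi_t\ge\Psi_{t-1}/2>0$, because $W\Psi_{t-k-2}\le2^{k+1}W\Psi_{t-1}=\Psi_{t-1}/2$.

The functions $2^{-t}\Psi_t$ are therefore consistent probability distributions. They define a stationary sequence of signs with $\EE\prod_{j\in F}\sigma_j=\chi(F)$. This sequence is $1$-dependent, since $\chi$ factors over runs, and any $k$ consecutive signs are independent and fair.

Place independent copies of the sequence on the diagonals $u+\ZZ\ee$, and put $B_u=\1\{\sigma_u=-1\}$. Expanding $Z(A)=\EE\prod_{u\in A}(1+\sigma_u)$ shows that Lemma~\ref{thin} applies with $\gamma=\{0,\ee,\dots,k\ee\}$ and $r=k+2$. Take $q=\sqrt p$. The fields \eqref{V} are stationary and $1$-dependent, have means at most $p$, and have the same law on $[k]^2$. Since $|\gamma^+|=k+2$, Lemma~\ref{thin} gives the lower bound.
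\end{proof}

Consequently, the rate in Theorem~\ref{main} cannot be obtained by an argument that uses only stationarity and $1$-dependence.

\subsection{Example 3: boxes of fixed size}

Some condition relating $k$ and $p$ is needed in Theorem~\ref{main}. Fix $k$ and put $\ell=k+2$. Consider the system with signals $\mathsf x_1,\dots,\mathsf x_\ell$, all with step $\ee$, and with rules
\[
\emptyset\to\mathsf x_1,\qquad \mathsf x_1\to\mathsf x_2,\qquad\dots,\qquad \mathsf x_\ell\to\emptyset,
\]
each of weight $1/(2\ell+2)$. Every nonempty closed configuration contains a complete chain of $\ell+1$ sites. So the fields \eqref{V} have the same law on strips of width $\ell$. A single chain has weight $(2\ell+2)^{-\ell-1}$ and $|\gamma^+|=k+4$.

Apply Lemma~\ref{thin}, and then the construction \eqref{dilate} with $c_s=1+(k+1)(m_s-1)$ and $q^2=p/(4b_1b_2)$. Here $\kappa(k+1)=\ell$, so $\nu_k=\nu_k'$. For $p\le p_0$ we obtain
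\[
E_k(p)\ge a_2\,p^{(k+4)/2},
\]
where $a_2>0$ depends only on $k$, $m_1$ and $m_2$. For fixed $k\ge5$, this exceeds $(Cp)^k$ once $p$ is small enough.

\section{Conclusions}

We have determined how far the extrapolation of the scan statistic distribution from a $k\times k$ box can be improved in planar block-factor models. For small $p$ and $k\ge p^{-2}$, the optimal worst-case error per block in $\log\PP(S\le n)$ is $p^{(1+o(1))k}$, where $o(1)\to0$ as $p\to0$. Under $1$-dependence alone it is $p^{(1/2+o(1))k}$.

Several questions remain open. We have not closed the logarithmic gap in the base, determined the rate for $k<p^{-2}$, or given a practical formula that attains the upper bound. For one fixed size $c_1,c_2\ge2$, our results only place the exponent between $1$ and $\kappa$. The lower bound does not cover the i.i.d.\ case $c_1=c_2=1$.

\end{document}
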